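# The Exact Regret of Potential-Based Players in the Geometric-Stopping Version of Prediction with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** For prediction with expert advice with stopping probability $\delta$, Kobzar, Kohn and Wang bounded the regret of three players, given by the gradients of exponential, heat and max potentials. We ask how much regret these players actually suffer, and we determine it to leading order in $\delta$ for every number $N$ of experts. The main result concerns the heat player. Once its diffusion factor is halved, its worst-case regret exceeds the regret forced by independent coin flips by exactly $1/(2\sqrt\delta)$, whatever $N$ is. It is therefore asymptotically minimax as $N\to\infty$. The proof rests on a sharp, dimension-free inequality for the Hessian of the Gaussian-smoothed maximum. In contrast, exponential weights loses a factor $2/\sqrt\pi$, and stationary players based on i.i.d. perturbations or separable regularizers do no better. Among all ways of averaging heat potentials over horizons, only the Laplace transform is asymptotically minimax.

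## 1. Introduction

We study the following repeated game with $N\ge2$ experts.

> *Prediction with expert advice under geometric stopping.* Before each round, the game ends with probability $\delta$. If it continues, the *player* draws an expert $I\in[N]$ and the *adversary* draws a loss vector $q\in[-1,1]^N$. The two draws are independent given the past, and both are then revealed. The regret vector $x$, initially zero, is replaced by $x+q_I\mathbb 1-q$.

The *regret* $R(a,p)$ of a player $p$ against an adversary $a$ is the expected final value of $\max_i x_i$. For small $\delta$ the minimax regret is of order $\delta^{-1/2}$, and its coefficient is characterized by a nonlinear PDE (Drenska and Kohn, 2020). That coefficient is known explicitly only for $N\le5$ (Gravin et al., 2016; Bayraktar et al., 2020, 2026; Calder and Drenska, 2026a).

A benchmark for all $N$ comes from losses that are independent random signs. Let $Y$ be a standard Gaussian vector in $\mathbb R^N$, and set
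$$m_N=\mathbb E\max_iY_i,\qquad A_N=\tfrac{\sqrt\pi}{2}\,m_N .$$
By the central limit theorem, random signs inflict regret $(A_N+o(1))/\sqrt\delta$ on every player.

Kobzar, Kohn and Wang (2020b), henceforth KKW, showed that a potential satisfying a differential inequality bounds the regret of the player given by its gradient. They built such potentials as Laplace transforms of fixed horizon ones. This leaves open whether the gaps between their upper and lower bounds are due to the players or to the analysis. We answer this question for the upper bounds.

1. We prove a converse to their upper bound theorem, which expresses the worst-case regret of a gradient player as a static maximization (Theorem 1). We evaluate it for exponential weights and for the max player, for every $N$ and every tuning.
2. We prove a sharp Gaussian inequality (Theorem 3) and use it to evaluate the regret of the heat player (Theorem 4). With the diffusion factor of KKW, their coefficient $\sqrt2A_N$ is exact. With half of that factor,
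$$\lim_{\delta\to0}\sqrt\delta\,\max_aR(a,p)=A_N+\tfrac12\qquad\text{for every }N\ge2. \tag{1}$$
3. We show that the averaging in the Laplace transform is essential. The classical stationary players lose a factor of at least $2/\sqrt\pi$ as $N\to\infty$ (Theorem 2). Every other average of heat potentials also loses a constant factor (Theorem 7).

The player in (1) is simple. In each round it draws $Y$ and a unit exponential variable $\tau$, and follows the expert maximizing $x_i+\sqrt{\tau/\delta}\,Y_i$.

## 2. Notation

The all-ones vector is $\mathbb 1$, the coordinate vectors are $e_i$, and $\Delta_N$ is the probability simplex. The Hessian and Laplacian of $w$ are $D^2w$ and $\Delta w$. For a symmetric matrix $M$, let
$$Q(M)=\max_{q\in[-1,1]^N}\langle Mq,q\rangle .$$
Averaging over random signs gives $Q(M)\ge\operatorname{tr}M$. If $M$ is positive semidefinite, the maximum is attained at a sign vector.

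The standard normal density and distribution function are $\phi$ and $\Phi$. We write $H(x)$ for the Hessian of $x\mapsto\mathbb E\max_i(x_i+Y_i)$. It is positive semidefinite, and it is bounded together with all its derivatives. We use the standard facts $m_N\sim\sqrt{2\log N}$ and $\operatorname{Var}(\max_iY_i)\le1$.

Suppose $Z_1,\dots,Z_N$ are i.i.d. with finite mean, distribution function $F$ and bounded density $f$. Then $w(x)=\mathbb E\max_i(x_i+Z_i)$ is $C^2$, the rows of $D^2w$ sum to zero, and
$$-\partial_{ij}w(x)=\int f(s-x_i)f(s-x_j)\prod_{l\ne i,j}F(s-x_l)\,ds\qquad(i\ne j). \tag{2}$$

Whenever both limits occur, $\delta\to0$ is taken before $N\to\infty$.

## 3. A Converse for Upper Bound Potentials

We work in variables scaled by $\sqrt\delta$.

> A *potential* is a function $w\in C^2(\mathbb R^N)$ that is nondecreasing in each coordinate and satisfies $w(x+c\mathbb 1)=w(x)+c$. It is *regular* if $D^2w$ is bounded and uniformly continuous. Its *gradient player* $p^w$ draws an expert from the distribution $\nabla w(\sqrt\delta\,x)$.

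We impose no differential inequality on $w$. Define
$$\mathcal R(w)=w(0)+\sup_x\Big\{\max_ix_i-w(x)+\tfrac12Q\big(D^2w(x)\big)\Big\}. \tag{3}$$

**Theorem 1 (Exact regret of a gradient player).** *Every potential satisfies $\liminf_{\delta\to0}\sqrt\delta\max_aR(a,p^w)\ge\mathcal R(w)$. If $w$ is regular, then*
$$\lim_{\delta\to0}\sqrt\delta\,\max_aR(a,p^w)=\mathcal R(w).$$
*Both statements persist if the player uses potentials $w_\delta$ such that $w_\delta-w$ and $D^2w_\delta-D^2w$ tend to zero uniformly.*

The proof is in Appendix A. The worst adversary walks to a state that nearly attains the supremum in (3), and then alternates between $q$ and $-q$. The walk takes $O(\delta^{-1/2})$ rounds, which is a negligible part of the game.

In the limit $\delta\to0$, the condition of KKW for an upper bound potential is $w\ge\max_ix_i+\frac12Q(D^2w)$. Thus $\mathcal R(w)$ is the least value of $w(0)+c$ for which $w+c$ satisfies their condition. Their method loses nothing once the additive constant is chosen optimally.

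The potentials of KKW contain factors $1-\delta$, and they truncate the Laplace transform at $t=-\delta$. The last sentence of Theorem 1 covers these modifications, since the Hessians being integrated are $O(|t|^{-1/2})$. We omit them below.

## 4. Exponential Weights

Let $w^e_\eta(x)=\eta^{-1}\log\sum_ie^{\eta x_i}$, which corresponds to the learning rate $\eta\sqrt\delta$. This potential is regular. With $p=\nabla w^e_\eta(x)$ and $\rho=\max_ip_i$, we have
$$w_\eta^e(0)+\max_ix_i-w_\eta^e(x)=\frac{\log(N\rho)}\eta,\qquad Q(D^2w^e_\eta)=4\eta\max_{S\subset[N]}p(S)\big(1-p(S)\big).$$
The second quantity is always at most $\eta$, and it equals $4\eta\rho(1-\rho)$ when $\rho\ge\frac12$. Hence states with $\rho<\frac12$ are dominated in (3) by a state with $\rho=\frac12$.

**Example 1 (Exponential weights).** *For every $N$ and $\eta$,*
$$\mathcal R(w^e_\eta)=\max_{1/2\le\rho\le1}\Big\{\frac{\log(N\rho)}{\eta}+2\eta\rho(1-\rho)\Big\},\qquad
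\inf_\eta\mathcal R(w_\eta^e)=\max_{1/2\le\rho\le1}\sqrt{8\rho(1-\rho)\log(N\rho)} .$$

The second formula follows from the minimax theorem, because the expression in braces is convex in $\eta$ and concave in $\rho$. For $N=2$ it equals $0.782\ldots$, which agrees with Gravin et al. (2017) after rescaling the losses. In general it lies between $\sqrt{2\log(N/2)}$ and $\sqrt{2\log N}$, so it is asymptotic to $\frac2{\sqrt\pi}A_N$.

Exponential weights belongs to both of the following families, through Gumbel noise and the entropy.

> An *i.i.d. perturbed leader* has potential $w(x)=\mathbb E\max_i(x_i+Z_i)$, where the $Z_i$ are i.i.d. with finite mean and bounded density.
>
> A *separably regularized leader* has potential $w(x)=\max_{p\in\Delta_N}\{\langle p,x\rangle+\sum_i\psi(p_i)\}$, where $\psi\in C[0,1]\cap C^2(0,1]$, $\psi''<0$ and $\psi'(0+)=\infty$.

The next result, proved in Appendix B, shows that it is asymptotically the best member of each.

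**Theorem 2 (Lower bound for the classical players).** *In each family, the infimum of $\mathcal R(w)$ is $(1+o(1))\sqrt{2\log N}$ as $N\to\infty$. The noise distribution and the regularizer may depend on $N$.*

## 5. Heat Potentials

Let $\tau$ be a unit exponential variable independent of $Y$. The Laplace transform of the heat potential with diffusion factor $\sigma^2/(2\delta)$ becomes, after scaling,
$$w^h_\sigma(x)=\mathbb E\max_i\big(x_i+\sigma\sqrt\tau\,Y_i\big).$$

> The *heat player* with parameter $\sigma$ is the gradient player of $w_\sigma^h$. The player of KKW has $\sigma=\sqrt2$.

The choice $\sigma=\sqrt2$ comes from the estimate
$$Q(H)\le\sum_{i,j}|H_{ij}|=2\operatorname{tr}H, \tag{4}$$
which follows from (2). The factor 2 is attained when two experts are tied far ahead of the others. The trace can be as large as $m_N$, however, and our main inequality shows that the loss in (4) is only additive.

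**Theorem 3 (Sharp Hessian inequality).** *For every $N\ge2$,*
$$\sup_{x\in\mathbb R^N}\big\{Q(H(x))-\operatorname{tr}H(x)\big\}=\frac1{\sqrt\pi}.$$

The upper bound is proved in Appendix C. For sharpness, take $x=(0,0,-K,\dots,-K)$ and let $K\to\infty$. By (2),
$$H(x)\to\frac{(e_1-e_2)(e_1-e_2)^{\top}}{2\sqrt\pi},\qquad Q(H)\to\frac2{\sqrt\pi},\qquad\operatorname{tr}H\to\frac1{\sqrt\pi}. \tag{5}$$

### 5.1 The exact regret

**Theorem 4 (Exact regret of the heat player).** *For every $N\ge2$ and $\sigma>0$,*
$$\mathcal R(w^h_\sigma)\ge\sigma A_N+\Big(\frac1\sigma-\frac\sigma2\Big)_+,$$
*with equality whenever $\sigma\ge1$. In particular, $\mathcal R(w^h_{\sqrt2})=\sqrt2A_N$ and $\mathcal R(w^h_1)=A_N+\frac12$.*

*Proof.* Write $w=w_\sigma^h$ and $\Sigma=\sigma\sqrt\tau$. Then $w(0)=\sigma A_N$ and $\mathbb E\Sigma^{-1}=\sqrt\pi/\sigma$. Also $D^2w(x)=\mathbb E[\Sigma^{-1}H(x/\Sigma)]$, so $w$ is regular by dominated convergence. The heat equation and an integration by parts in $\tau$ give $w-\max_ix_i=\frac{\sigma^2}2\Delta w$. Therefore
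$$\mathcal R(w)=\sigma A_N+\tfrac12\sup_x\big\{Q(D^2w)-\sigma^2\Delta w\big\}\le\sigma A_N+\frac{\sqrt\pi}{2\sigma}\sup_x\big\{Q(H)-\sigma^2\operatorname{tr}H\big\}. \tag{6}$$

For $\sigma^2\ge2$, the last supremum is nonpositive by (4). For $1\le\sigma^2\le2$, Theorem 3 and (4) give
$$Q(H)-\sigma^2\operatorname{tr}H=(2-\sigma^2)\big(Q(H)-\operatorname{tr}H\big)+(\sigma^2-1)\big(Q(H)-2\operatorname{tr}H\big)\le\frac{2-\sigma^2}{\sqrt\pi}.$$

For the lower bound we evaluate $\frac12\{Q(D^2w)-\sigma^2\Delta w\}$ along two families of states. Along those in (5) it tends to $(2-\sigma^2)/(2\sigma)$. Along $(0,-K,\dots,-K)$ it tends to zero. ∎

Theorems 1 and 4 prove (1). A worst adversary for this player discards all but two experts and then lets those two win in turn. The following proposition, proved in Appendix D, identifies the best tuning.

**Proposition 5 (Best diffusion factor).** *The infimum of $\mathcal R(w_\sigma^h)$ over $\sigma>0$ equals $\sqrt2A_N$ for $N\le4$, and $\sqrt{4A_N-2}$ for $5\le N\le13$. As $N\to\infty$, it equals $A_N+\frac14+o(1)$.*

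Theorem 3 also settles the corresponding question for a known horizon, as verified in Appendix E.

**Corollary 6 (Fixed horizon).** *In the game with $T$ rounds, suppose that with $n$ rounds remaining the player draws a fresh $Y$ and follows the maximizer of $x_i+\sqrt n\,Y_i$. For each $N$, its worst-case regret is $(m_N+\pi^{-1/2}+o(1))\sqrt T$ as $T\to\infty$.*

### 5.2 Other averages over horizons

The Laplace transform is one way to randomize the scale of the Gaussian noise. Let $\Sigma>0$ be any random variable independent of $Y$, with $\mathbb E\Sigma+\mathbb E\Sigma^{-1}<\infty$. Then $w_\Sigma(x)=\mathbb E\max_i(x_i+\Sigma Y_i)$ is a regular potential. Define
$$\Gamma(\Sigma)=\sup_{\theta\ge0}\ \mathbb E\Big[\min(\Sigma,\theta)+\frac{\mathbb 1_{\{\Sigma>\theta\}}}{2\Sigma}\Big].$$

**Theorem 7 (The Laplace weight is the only optimal one).** *As $N\to\infty$, $\mathcal R(w_\Sigma)/m_N\to\Gamma(\Sigma)$. Moreover $\Gamma(\Sigma)\ge\sqrt\pi/2$, with equality if and only if $\Sigma^2$ is a unit exponential variable.*

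The proof is in Appendix F. For example, a deterministic scale $s$ has $\Gamma=s+\frac1{2s}\ge\sqrt2$. Gaussian noise of any fixed scale is therefore worse than exponential weights for large $N$, although a suitable mixture of scales is optimal.

## 6. Max Potentials

Order the coordinates so that $x_1\ge\dots\ge x_N$, and let $z_l=x_1+\dots+x_l-lx_{l+1}$. The scaled Laplace transform of the max potential of KKW is
$$w^m_\sigma(x)=x_1+\sigma B(x),\qquad B(x)=\sum_{l=1}^{N-1}\frac{e^{-z_l/\sigma}}{l(l+1)}.$$
It is $C^2$ (Kobzar et al., 2020a). Its third derivatives are bounded in each ordered sector, so it is regular. Let $\kappa_n=2\lfloor n^2/4\rfloor/(n-1)$, which is nondecreasing in $n$. KKW take $\sigma^2=\kappa_N$.

We have
$$\langle D^2w^m_\sigma q,q\rangle=\frac1\sigma\sum_le^{-z_l/\sigma}b_l,\qquad b_l=\frac{(q_1+\dots+q_l-lq_{l+1})^2}{l(l+1)}.$$
By Helmert's identity, $\sum_{l<n}b_l$ is the sum of the squared deviations of $q_1,\dots,q_n$ from their mean. Its maximum over $q$ is $4\lfloor n^2/4\rfloor/n=2\kappa_n\sum_{l<n}\frac1{l(l+1)}$.

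Since $z_l$ is nondecreasing in $l$, summation by parts gives $\frac12Q(D^2w_\sigma^m)\le\kappa_NB/\sigma$, with equality at $x=0$. The function $B$ has maximum $B(0)=\frac{N-1}N$ and infimum zero. Substitution in (3) yields the following.

**Example 2 (Max player).** *For every $N$ and $\sigma$,*
$$\mathcal R(w^m_\sigma)=\frac{N-1}N\max\Big\{\sigma,\frac{\kappa_N}\sigma\Big\}.$$
*Thus the tuning of KKW is optimal for this player, and their bound is exact to leading order.*

## 7. Related Work

### 7.1 Sources of the methods

The adversary in Theorem 1 is the "straight line, then loop" adversary of Gravin et al. (2017), who used it for two experts. The regret decomposition for gradient players, and the estimate (4), appear in Abernethy et al. (2014).

The player in (1) is a Gaussian form of random playout (Rakhlin et al., 2012), or of probability matching (Gravin et al., 2016). Luo and Schapire (2014) average fixed horizon players over a distribution of horizons. The equalizing argument for Theorem 7 is like the one for randomized ski rental (Karlin et al., 1994).

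### 7.2 Relationship to existing bounds

For exponential weights, Gravin et al. (2017) found the exact coefficient for $N=2$ and left a gap of a factor 2 for general $N$. The lower bound of KKW, which applies to every player, reduces this gap to $2/\sqrt\pi$ as $N\to\infty$. Example 1 closes it for every $N$. It also shows that exponential weights is not asymptotically minimax here, although it is for a fixed horizon.

The previous guarantees for the heat player were $\sqrt2A_N/\sqrt\delta$ under geometric stopping and $m_N\sqrt{2T}$ for a fixed horizon (Kobzar et al., 2020a,b). Theorem 4 and Corollary 6 replace the factor $\sqrt2$ by exact additive terms that do not depend on $N$.

Calder and Drenska (2026b, Remarks 2.9 and 2.12) proved that the minimax coefficient is at most $\sqrt{(\pi/2)\log N}$, which is $A_N+o(1)$. As they note, their argument does not specify a player. For a player they refer to an anytime algorithm of Cai et al., whose guarantee exceeds $A_N$ by $O(\sqrt{\log\log N})$. The excess of the player in (1) is $\frac12$.

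The table gives numerical values of the coefficient of $\delta^{-1/2}$.

| $N$ | 14 | 20 | 30 | 100 |
|---|---|---|---|---|
| Random signs, $A_N$ | 1.510 | 1.655 | 1.810 | 2.222 |
| Heat player, $\sigma=1$ (exact) | 2.010 | 2.155 | 2.310 | 2.722 |
| Best exponential weights (exact) | 2.022 | 2.186 | 2.360 | 2.817 |
| Heat player, $\sigma=\sqrt2$ (exact) | 2.135 | 2.341 | 2.560 | 3.143 |
| Calder–Drenska bound on the value | 2.036 | 2.169 | 2.311 | 2.690 |

Numerically, (1) slightly improves their bound on the value for $14\le N\le30$. For large $N$ their bound is smaller. Together with (1), it shows that the heat player's coefficient exceeds the minimax one by $\frac12-o(1)$.

## 8. Conclusion

Under geometric stopping, the upper bound method of KKW computes the leading-order regret of a regular gradient player exactly, once the additive constant is optimized. Their bounds for the heat and max players are exact, while their bound for exponential weights becomes exact only as $N\to\infty$.

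The heat player can be improved by halving its diffusion factor. It then comes within $1/(2\sqrt\delta)$ of the minimax regret for every $N$, to leading order in $\delta$. Neither classical family of stationary players, and no other fixed average of heat potentials, has this property.

## Appendix A. Proof of Theorem 1

Let $y_t$ be $\sqrt\delta$ times the regret vector after $t$ rounds, and let $q_t$ be the next loss vector. Given the past and $q_t$, the expectation of $w(y_{t+1})-w(y_t)$ is
$$w(y_t-\sqrt\delta q_t)-w(y_t)+\sqrt\delta\langle\nabla w(y_t),q_t\rangle=\tfrac\delta2\langle D^2w(y_t)q_t,q_t\rangle+o(\delta).$$
The error is uniform if $w$ is regular. For any potential, it is uniform on sets that are bounded modulo $\mathbb 1$.

The game lasts exactly $t$ rounds with probability $\delta(1-\delta)^t$, and longer with probability $(1-\delta)^{t+1}$. Write the final payoff as $w+(\max_i y_i-w)$ and sum the increments of $w$. This gives
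$$\sqrt\delta R(a,p^w)=w(0)+\sum_{t\ge0}\delta(1-\delta)^t\,\mathbb E\Big[\max_i(y_t)_i-w(y_t)+\tfrac12\langle D^2w(y_t)q_t,q_t\rangle\Big]+o(1). \tag{7}$$
The weights sum to one, so the upper bound follows for regular $w$.

For the lower bound, fix $y$ and $q$. The adversary can reach $y$ modulo $\mathbb 1$ along a straight line in $\lceil\|y\|_\infty/\sqrt\delta\rceil$ rounds. These rounds have total weight $O(\sqrt\delta)$ in (7). It then alternates between $q$ and $-q$, so the state stays within $O(\sqrt\delta)$ of $y$ modulo $\mathbb 1$. The right side of (7) tends to
$$w(0)+\max_iy_i-w(y)+\tfrac12\langle D^2w(y)q,q\rangle .$$
Now take the supremum over $y$ and $q$.

If the player uses $w_\delta$, we carry out the same expansion with $w_\delta$. Replacing it by $w$ in (7) costs $o(1)$. ∎

## Appendix B. Proof of Theorem 2

Example 1 gives the upper bound. For the lower bound, we average (3) over states with one leader and a pack of $k$ tied experts. The remaining experts are sent to $-\infty$. Fix a small $\varepsilon>0$ and take $N$ large in terms of $\varepsilon$. All estimates are uniform over the family.

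### B.1 Perturbed leaders

Write $r=1-F(z)$, and let $z(r)$ be a corresponding quantile. For an integer $k$ with $\varepsilon^{-2}\le k\le N-1$, put
$$r_k=\frac1{\varepsilon k}\le\varepsilon,\qquad d=z(r_k)-z(\varepsilon)\ge0.$$
Place expert 1 at $0$ and the pack at $-d$. Let $M$ be the largest of all the perturbations, and $M'$ the largest in the pack. Then
$$\max(Z_1,M'-d)\le\min\Big\{M,\ \max(Z_1,z(\varepsilon))+\big(M'-z(r_k)\big)_+\Big\}.$$
It follows that
$$M-\max(Z_1,M'-d)\ge\big(M-\max(Z_1,z(\varepsilon))\big)_+-\big(M'-z(r_k)\big)_+.$$
Taking expectations,
$$w(0)-w(x)\ge\int_{r<\varepsilon}(F-F^N)\,dz-\int_{r<r_k}(1-F^k)\,dz. \tag{8}$$
Keeping only the pairs inside the pack in (2), we also get
$$Q(D^2w)\ge\Delta w\ge k(k-1)\int f^2F^{k-2}F(z-d)\,dz\ge(1-\varepsilon)k(k-1)\int_{r<r_k}f^2F^{k-2}\,dz. \tag{9}$$

Average over $k$ with weights $1/(kL)$, where $L=\sum_k1/k=\log N+O_\varepsilon(1)$.

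In (8), the bound $1-F^k\le kr$ shows that the averaged negative integrand is at most $\min(1,Nr)/(\varepsilon L)$. For $r<\varepsilon$ we have $F-F^N\ge\frac18\min(1,Nr)$. Hence the average of (8) is at least $(1-\varepsilon)\int_{r<\varepsilon}(F-F^N)\,dz$.

All remaining integrands are nonnegative, so we may restrict to the range
$$\frac1{\varepsilon(N-1)}\le r\le\varepsilon^3 .$$
There $F-F^N\ge(1-\varepsilon)^2$. For (9), note that $r^2(k-1)F^{k-2}$ is the probability that the second success in Bernoulli$(r)$ trials occurs at time $k$. That time is below $\varepsilon^{-2}$ with probability at most $\varepsilon$. By Markov's inequality, it is at least $1/(\varepsilon r)$ with probability at most $2\varepsilon$. Thus
$$\sum_{\varepsilon^{-2}\le k<1/(\varepsilon r)}(k-1)F^{k-2}\ge\frac{1-3\varepsilon}{r^2}.$$

Integrating over the stated range and using the arithmetic-geometric mean inequality,
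$$\mathcal R(w)\ge(1-4\varepsilon)\int\Big(1+\frac{f^2}{2Lr^2}\Big)dz\ge(1-4\varepsilon)\sqrt{\frac2L}\int\frac{dr}r=(1-4\varepsilon-o(1))\sqrt{2\log N}.$$

### B.2 Regularized leaders

Normalize $\psi(0)=0$ and put $\vartheta=-\psi''$. At the state $x_i=-\psi'(p_i)$ the player uses $p$, and
$$w(x)=\sum_i\big(\psi(p_i)-p_i\psi'(p_i)\big)=\sum_i\int_0^{p_i}s\,\vartheta(s)\,ds.$$
Implicit differentiation gives $\langle D^2w\,q,q\rangle=\sum_iq_i^2/\vartheta(p_i)$ whenever $\sum_iq_i/\vartheta(p_i)=0$.

For $1/N\le r\le\varepsilon$, give probability $r$ to each of $k=\lfloor(1-\varepsilon)/r\rfloor$ experts, and $p_1=1-kr\ge\varepsilon$ to the leader. Since $w(0)=N\psi(1/N)$,
$$w(0)+\max_ix_i-w(x)=\int_0^{p_1}\big(\min(1,Ns)-s\big)\vartheta(s)\,ds-k\int_0^rs\,\vartheta(s)\,ds. \tag{10}$$
Balanced signs on at least $k-1$ members of the pack, with zeros elsewhere, give $Q(D^2w)\ge(1-3\varepsilon)/(r\vartheta(r))$.

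Average over $r$ with density $1/(Lr)$, where now $L=\log(\varepsilon N)$. Since $k\le1/r$, the last term of (10) has average at most $L^{-1}\int_0^\varepsilon\min(1,Ns)\vartheta(s)\,ds$. Also $s\le\varepsilon\min(1,Ns)$ for $s\le\varepsilon$. Therefore
$$\mathcal R(w)\ge(1-3\varepsilon)\int_{1/N}^\varepsilon\Big(\vartheta(r)+\frac1{2Lr^2\vartheta(r)}\Big)dr\ge(1-3\varepsilon)\sqrt{2L}.$$
In both families, let $N\to\infty$ and then $\varepsilon\to0$. ∎

## Appendix C. Proof of Theorem 3

Fix $x$ and a sign vector $q$. Let
$$h=\phi/\Phi,\qquad h_i(s)=h(s-x_i),\qquad P(s)=\prod_i\Phi(s-x_i).$$
By (2),
$$\langle Hq,q\rangle-\operatorname{tr}H=\sum_{i\ne j}q_iq_jH_{ij}=\int_{\mathbb R}X(s)\,ds,\qquad X=P\Big[\sum_ih_i^2-\Big(\sum_iq_ih_i\Big)^2\Big]. \tag{11}$$
We will bound $X$ using one variable for each of the two groups defined by $q$. We then compare the result with the case of two tied experts.

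### C.1 Two lemmas

Sampford (1953) proved that the hazard rate $\phi/(1-\Phi)$ is convex on $\mathbb R$, with derivative in $(0,1)$. Equivalently, $-1<h'<0$ and $h''\ge0$. Define a continuous function $g$ on $[0,\infty)$ by
$$g(-\log\Phi(z))=h(z),\qquad g(0)=0.$$

**Lemma 8.**

*(a) The function $g$ is increasing and concave, and $g^2$ is convex with derivative at most 2.*

*(b) $\int_0^\infty e^{-y}g(y/2)\,dy=\pi^{-1/2}$.*

*(c) If $U\ge\log\frac{16}9$, then $g(U/2)\ge\frac{13}{24}g(U)$.*

*Proof.* (a) The variable $U=-\log\Phi(z)$ decreases in $z$, with $dU/dz=-h$. Since $h'=-h(z+h)$, we get $g'=z+h$ and $(g^2)'=-2h'$. The claims follow from Sampford's inequalities.

(b) The substitution $y=-2\log\Phi(z)$ turns the integral into $2\int\phi^2=\pi^{-1/2}$.

(c) Suppose first that $U\ge\log4$. The ratio $g(y)^2/y$ is nondecreasing and $g(\log2)^2=2/\pi$, so $U\le\pi\log2\cdot g(U/2)^2$. Hence
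$$g(U)^2\le g(U/2)^2+U\le(1+\pi\log2)\,g(U/2)^2\le\big(\tfrac{24}{13}\big)^2g(U/2)^2.$$

Now suppose that $\log\frac{16}9\le U\le\log4$. Put $c=\phi(\Phi^{-1}(\frac34))$. Since $0<\Phi^{-1}(\frac34)<0.68$, we have $c\ge(1-0.68^2/2)\phi(0)>\frac{16}{21}\phi(0)$. By the definition of $g$,
$$g(\log\tfrac43)=\tfrac43c,\qquad g(\log\tfrac{16}9)\le\tfrac{16}9\phi(0)<\tfrac73c,\qquad g(\log4)=4c.$$
Concavity makes $2g(U/2)-g(U)$ nondecreasing. It is therefore at least $\frac83c-\frac73c=\frac c3\ge\frac1{12}g(U)$. ∎

**Lemma 9.** *Let $a\ge\alpha>0$ and $b\ge\beta>0$. Put $M=\max(\alpha,\beta)$ and $D=\alpha^2+\beta^2-(a-b)^2$.*

*(a) $D\le2M\min(a,b)$.*

*(b) If $\mu\ge\frac{\alpha+\beta}2$ and $\mu\ge\frac{13}{24}M$, then $D\le\mu(a+b)$.*

*Proof.* (a) By symmetry it suffices to show $D\le2Mb$. If $b\ge M$, then $D\le2M^2\le2Mb$. If $b<M$, then $M=\alpha\le a$, and $D\le M^2+b^2-(M-b)^2=2Mb$.

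(b) By symmetry and scaling, take $\alpha=1\ge\beta$. We must show that
$$\mu(a+b)+(a-b)^2\ge1+\beta^2.$$
If $b\ge1$, the left side is at least $2\mu\ge1+\beta$. If $b\le1$, it increases in $a$ and in $\mu$. So we may take $a=1$ and replace $\mu$ by a lower bound.

If $\beta\ge\frac35$, take $\mu=\frac{1+\beta}2$. The left side is then nondecreasing for $b\ge\beta$. At $b=\beta$ it equals $1+\beta^2+\frac12(1-\beta)^2$.

If $\beta\le\frac35$, put $t=\max(\beta,\frac1{12})$ and take $\mu=\frac{1+t}2$. The minimum of the left side over all real $b$ is
$$2\mu-\frac{\mu^2}4=1+t^2-\frac{17t^2-14t+1}{16}.$$
The convex quadratic in the numerator is negative at $\frac1{12}$ and at $\frac35$. So this minimum is at least $1+t^2\ge1+\beta^2$. ∎

### C.2 Integration

We prove that for every $s_1\in\mathbb R$,
$$\int_{s_1}^\infty X\,ds\le\int_0^{-\log P(s_1)}e^{-y}g(y/2)\,dy. \tag{12}$$
Letting $s_1\to-\infty$ then gives the theorem, by (11) and Lemma 8(b).

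If all the $q_i$ are equal, then $X\le0$ and (12) is immediate. Otherwise let $U_i=-\log\Phi(s-x_i)$, so that $h_i=g(U_i)$, and define
$$U=\sum_{q_i=1}U_i,\qquad V=\sum_{q_i=-1}U_i,\qquad a=-U'=\sum_{q_i=1}h_i,\qquad b=-V'=\sum_{q_i=-1}h_i.$$
Both $U$ and $V$ decrease to zero as $s\to\infty$, and $P=e^{-U-V}$. By Lemma 8(a), $g$ is subadditive and $g^2$ is superadditive. Therefore
$$a\ge g(U),\qquad b\ge g(V),\qquad X\le e^{-U-V}\big[g(U)^2+g(V)^2-(a-b)^2\big].$$

Call $s$ *good* if $g(\frac{U+V}2)\ge\frac{13}{24}g(\max(U,V))$, and *bad* otherwise. Concavity gives $g(\frac{U+V}2)\ge\frac12(g(U)+g(V))$ for every $s$. At a good point, Lemma 9(b) therefore yields
$$X\le e^{-U-V}g\big(\tfrac{U+V}2\big)(a+b). \tag{13}$$
If every $s\ge s_1$ is good, the substitution $y=U+V$ proves (12).

Otherwise, let $s_0$ be the infimum of the bad points in $[s_1,\infty)$. Consider a bad point, and suppose that $U\ge V$ there. Lemma 8(c) gives $U\le\log\frac{16}9$. Also $\frac12(g(U)+g(V))\le\frac{13}{24}g(U)$, so $g(V)\le g(U)/12$. By concavity, $V\le U/12$.

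These bounds pass to $s_0$ by continuity. After exchanging the groups if necessary, the values at $s_0$ satisfy
$$U_0\le\log\tfrac{16}9,\qquad V_0\le U_0/12.$$
For $s\ge s_0$, Lemma 9(a) gives $X\le2g(U_0)\,b$. Hence
$$\int_{s_0}^\infty X\,ds\le2g(U_0)V_0\le\tfrac16U_0\,g(U_0).$$
On the other hand, concavity of $g$ and Jensen's inequality give
$$\int_0^{U_0+V_0}e^{-y}g(y/2)\,dy\ge\frac{g(U_0)}{2U_0}\int_0^{U_0}ye^{-y}\,dy\ge\tfrac14U_0\,g(U_0)\,e^{-2U_0/3}\ge\tfrac16U_0\,g(U_0),$$
because $(9/16)^{2/3}>2/3$. So (12) holds at $s_0$. Integrating (13) over $[s_1,s_0)$ shows that it holds at $s_1$. ∎

## Appendix D. Proof of Proposition 5

The lower bound in Theorem 4 is minimized at $\sigma^2=\min\{2,(A_N-\frac12)^{-1}\}$. If $A_N\le\frac32$, this $\sigma$ is at least 1, so the bound is attained. The values $A_4\approx0.912$, $A_5\approx1.031$ and $A_{13}\approx1.478$ give the first two claims.

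Now let $N$ be large. For $\sigma\ge1$, Theorem 4 gives $\mathcal R(w_\sigma^h)\ge A_N+\frac12$. For $\sigma\le1$, the state $x=0$ gives $\mathcal R(w_\sigma^h)\ge\frac12\Delta w^h_\sigma(0)=A_N/\sigma$. Multiplying this by the bound in Theorem 4, we get $\mathcal R(w_\sigma^h)^2\ge A_N(A_N+\frac12)$. So the infimum is at least $A_N+\frac14-o(1)$.

For the matching upper bound we use the notation of Appendix C. Let $K=\sqrt{m_N}$. The function $\sum_ih_i$ decreases from $\infty$ to $0$. Choose $s_1$ where it equals $K$, and put $P_1=P(s_1)$.

For $s\le s_1$, Lemma 8(a) gives $X\le Pg(-\log P)^2\le-2P\log P$, and $P\le P'/K$. Hence $\int_{-\infty}^{s_1}X\le2/K$. Since $g$ is increasing, (12) and Lemma 8(b) give $\int_{s_1}^\infty X\le(1-P_1)/\sqrt\pi$. Thus
$$Q(H)-\operatorname{tr}H\le\frac{1-P_1}{\sqrt\pi}+\frac2K.$$

Let $J$ maximize $x_i+Y_i$. Gaussian integration by parts gives $\operatorname{tr}H=\mathbb EY_J$. The event $\{x_J+Y_J\le s_1\}$ has probability $P_1$, so it contributes at most $P_1m_N+1$. Its complement contributes
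$$\int_{s_1}^\infty P\sum_i(s-x_i)h_i\,ds\le-\int_{s_1}^\infty\sum_ih_i'\,ds=K,$$
where we used $zh(z)\le-h'(z)$. Combining these estimates, uniformly in $x$,
$$Q(H)-\Big(1-\frac1{\sqrt\pi\,m_N}\Big)\operatorname{tr}H\le\frac1{\sqrt\pi}+O(m_N^{-1/2}).$$
Take $\sigma^2=1-1/(2A_N)$ in (6). Then $\mathcal R(w_\sigma^h)\le\sigma A_N+\frac12+o(1)=A_N+\frac14+o(1)$. ∎

## Appendix E. Proof of Corollary 6

Let $W_n(x)=\mathbb E\max_i(x_i+\sqrt nY_i)$, so that $W_0=\max_ix_i$ and $W_T(0)=m_N\sqrt T$. Suppose that $n$ rounds remain and the loss $q$ moves the state from $x$ to $x'$. Taylor's theorem and the heat equation $\partial_nW=\frac12\Delta W$ give
$$\mathbb EW_{n-1}(x')-W_n(x)=\frac{\langle Hq,q\rangle-\operatorname{tr}H}{2\sqrt n}+O_N(1/n),\qquad H=H(x/\sqrt n).$$
Summing and applying Theorem 3 bounds the regret by $(m_N+\pi^{-1/2})\sqrt T+O_N(\log T)$.

Conversely, the adversary can spend $\lceil K\sqrt T\rceil$ rounds moving all but two experts back. These rounds contribute $O_N(K)$ to the sum. It then alternates between $e_1-e_2$ and $e_2-e_1$. By (5), each remaining numerator is $\pi^{-1/2}+O_N(n^{-1/2})$, up to an error that vanishes uniformly as $K\to\infty$. Let $T\to\infty$ and then $K\to\infty$. ∎

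## Appendix F. Proof of Theorem 7

Let $\gamma(\theta)$ be the expectation in the definition of $\Gamma$, and set $\gamma(\infty)=\mathbb E\Sigma=\lim_{\theta\to\infty}\gamma(\theta)$. For fixed $x$, define
$$W(s)=\mathbb E\max_i(x_i+sY_i)-\max_ix_i.$$
This function is convex, with $W(0)=0$ and $W'(s)=\operatorname{tr}H(x/s)\in[0,m_N]$. Hence $W'(s)=m_N\mathbb P(\Theta<s)$ for some random variable $\Theta\in[0,\infty]$. Consequently,
$$w_\Sigma(0)+\max_ix_i-w_\Sigma(x)+\tfrac12\Delta w_\Sigma(x)=\mathbb E\Big[m_N\Sigma-W(\Sigma)+\frac{W'(\Sigma)}{2\Sigma}\Big]=m_N\,\mathbb E\gamma(\Theta). \tag{14}$$
By Theorem 3,
$$0\le Q(D^2w_\Sigma)-\Delta w_\Sigma\le\pi^{-1/2}\,\mathbb E\Sigma^{-1}.$$
So $\mathcal R(w_\Sigma)\le m_N\Gamma(\Sigma)+\mathbb E\Sigma^{-1}/(2\sqrt\pi)$.

For the reverse bound, take $x=\theta m_Ne_1$. Concentration of the Gaussian maximum gives $W(s)/m_N\to(s-\theta)_+$. By convexity, $W'(s)/m_N\to1$ for $s>\theta$. The integrand in (14) is nonnegative, so Fatou's lemma gives $\liminf\mathcal R(w_\Sigma)/m_N\ge\gamma(\theta)$. This proves the limit.

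It remains to minimize $\Gamma$. The function $k(s)=\int_0^\infty e^{-2sy-y^2}dy$ satisfies
$$k(0)=\tfrac{\sqrt\pi}2,\qquad k'=2sk-1,\qquad k'(\infty)=0,\qquad k''>0.$$
Thus $k''$ is a probability density on $(0,\infty)$. For every $s>0$,
$$\int_0^\infty\Big(\min(s,\theta)+\frac{\mathbb 1_{\{s>\theta\}}}{2s}\Big)k''(\theta)\,d\theta=k(0)-k(s)+\frac{1+k'(s)}{2s}=\frac{\sqrt\pi}2.$$
It follows that $\int\gamma\,k''=\sqrt\pi/2$, and so $\Gamma\ge\sqrt\pi/2$.

Since $\gamma$ is right-continuous and $k''>0$, equality holds exactly when $\gamma$ is constant. As measures on $(0,\infty)$,
$$d\gamma=\mathbb P(\Sigma>\theta)\,d\theta-\frac1{2\theta}\,\mathbb P(\Sigma\in d\theta).$$
This vanishes if and only if $\mathbb P(\Sigma>\theta)=e^{-\theta^2}$, that is, if and only if $\Sigma^2$ is a unit exponential variable. ∎
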